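\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Fn}{F_{\rm nn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\GX}{G_{\mathcal X}}
\newcommand{\GY}{G_{\mathcal Y}}

\begin{document}
\title{Dimension-Free Stable Approximation of Bi-Lipschitz Maps\\ by Invertible Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An invertible neural network (INN) that approximates a well-conditioned map can itself be very ill-conditioned. The available bounds on its bi-Lipschitz constant either depend on the dimension or require extra coordinates. We prove that every $L$-bi-Lipschitz map from a bounded subset of $\R^d$ into $\R^d$, $d\ge2$, can be approximated together with its inverse, to relative accuracy $\epsilon$ in $\mathcal L^2$ of arbitrary probability measures, by an INN on $\R^d$ with global bi-Lipschitz constant at most $(2L\epsilon^{-1/d})^C$, where $C$ is absolute. The order $1/d$ of the exponent is optimal. In particular, an error exponentially small in $d$ is attained with a constant that depends only on $L$, and the number of layers is then $O(\log(1/\epsilon))$. As an application, every bi-Lipschitz operator between Hilbert spaces admits approximations by principal component analysis and INNs that are stable uniformly in the truncation level, with no enlargement of the latent space.
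\end{abstract}

\section{Introduction}

Invertible neural networks (INNs) represent a map and its inverse by one set of parameters. The main examples are coupling-based networks \cite{Dinh}, invertible residual networks \cite{iResNet} and neural ordinary differential equations \cite{NODE}. Invertibility is useful only when it is stable, and trained INNs are known to suffer from exploding inverses \cite{Exploding}. This raises a basic question: if the target map is well-conditioned, how well-conditioned can an approximating INN be?

The universality theorems of Teshima et al \cite{Teshima} and Ishikawa et al \cite{Ishikawa} are qualitative. Jin, Zhou and Zou \cite{JZZ} obtained a first rate for bi-Lipschitz maps on $[0,1]^d$. From $N$ grid values they reach an $\mathcal L^2$ error $\epsilon=O(N^{-1/d})$, and they bound the bi-Lipschitz constant of their interpolating network by $O(N^3)=O(\epsilon^{-3d})$. They then apply the result to operators on Hilbert spaces. There $d$ is a truncation level that tends to infinity, so the dependence on $d$ is decisive.

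Two remedies are known. The first is to double the dimension. This removes the topological obstructions \cite{Klee,Zhang}, and Mahabadi et al \cite{MMMR} showed that a bi-Lipschitz map on a subset of $\R^d$ then extends with a constant factor loss in distortion. The second is to give up a small set. David, Romney and Schul \cite{DRS} proved that a bi-Lipschitz embedding of the cube coincides, outside a set of small Lebesgue measure, with a composition of near-isometries of $\R^d$. Their agreement is exact, but their bounds depend on $d$. Some concession is unavoidable, since a bi-Lipschitz embedding need not extend to a homeomorphism of $\R^d$; see \cite[Remark 1.2]{DRS}.

In this work we show that neither extra coordinates nor dimensional constants are needed. For any $L$-bi-Lipschitz map from a bounded subset of $\R^d$ into $\R^d$, and any probability measures on the subset and its image, we construct an INN on $\R^d$ that approximates the map and its inverse to relative $\mathcal L^2$ accuracy $\epsilon$, and whose bi-Lipschitz constant is at most
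\begin{equation}\label{eq:main}
 (2L\epsilon^{-1/d})^{C},\qquad C\text{ an absolute constant};
\end{equation}
see Theorems \ref{thm:main} and \ref{thm:L2}. No homeomorphism can do better than $\epsilon^{-2/d}/24$ in general (Theorem \ref{thm:lower}). Thus the exponent in the price of stability is of order $1/d$, where the bound of \cite{JZZ} has order $d$, and stability becomes cheaper as the dimension grows. To our knowledge \eqref{eq:main} is new even if INNs are replaced by arbitrary homeomorphisms.

We apply the result to the operator approximation of \cite{JZZ}, which places an INN between the principal component analysis (PCA) encoders and decoders of Bhattacharya et al \cite{BHKS}. The analysis in \cite{JZZ} treats the truncated operator as invertible, although truncation can destroy injectivity. Theorem \ref{thm:op} needs no such property, and its constants are uniform in the truncation level.

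Related questions have been studied for distributions. Koehler et al \cite{KMR} obtained universality with nearly singular couplings, Lee et al \cite{LPSR} obtained well-conditioned flows for log-concave distributions after padding, and Iske and Sch\"onlieb \cite{IS} studied the expressivity of bi-Lipschitz flows. Furuya et al \cite{Furuya} showed that diffeomorphisms of Hilbert spaces cannot in general be discretized continuously. Our networks are chosen separately for each operator, so there is no conflict.

The proof draws on several classical ideas: random shifts of a grid and deformation towards its skeleton \cite{FF,LN}, general position and Klee's trick \cite{Klee}, Minty's correspondence between monotone and nonexpansive maps \cite{Minty}, corrugation \cite{Nash}, and back-and-forth constructions of homeomorphisms. The main new step is to move all but an exponentially small part of the measure into a set on which the identity is uniformly close to a map of tiny local Lipschitz constant. On such a set, every Lipschitz map is uniformly close to one that is locally almost a translation.

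Section \ref{sec:INN} contains the construction and the upper and lower bounds. Section \ref{sec:op} treats operators.

\section{Invertible neural networks}\label{sec:INN}

Let $d\ge2$, and write $x=(x_1,x_2)\in\R^{\lfloor d/2\rfloor}\times\R^{\lceil d/2\rceil}$. Both factors have dimension at least $d/3$. A \emph{layer} is a map $x\mapsto x+v(x)$, where $v$ is a $\frac12$-Lipschitz ReLU network with values in one of the two factors. A layer is thus an invertible residual block \cite{iResNet} of coupling type: it keeps one half of the variables and changes the other half monotonically. An INN is a composition of layers.

We denote the Euclidean norm by $|\cdot|$ and the open $t$-neighborhood of $A$ by $U_t(A)$. For a pair of points $u,u'$, we write $\Delta u=u-u'$ and $\Delta W=W(u)-W(u')$. A map $W$ is $L$-bi-Lipschitz if $L^{-1}|\Delta u|\le|\Delta W|\le L|\Delta u|$. Such an inequality holds \emph{at range $a$} if it holds whenever $|\Delta u|\le a$, and \emph{globally} if it holds for all pairs in the domain. The letter $C$ denotes absolute constants, which may change between occurrences. We use Kirszbraun's theorem \cite{Kirszbraun}: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

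\subsection{Construction}

We first construct a smooth diffeomorphism that approximates an $L$-bi-Lipschitz map $f$ on most of a \emph{finite} set $A$, with bounds independent of $A$. There are four steps:
\begin{itemize}
\item[(i)] give a criterion for a partially defined coupling to extend to $\R^d$;
\item[(ii)] crumple a neighborhood of most of $A$;
\item[(iii)] use the crumpled set to approximate $f$, at any prescribed scale, by an embedding of this neighborhood;
\item[(iv)] join such embeddings for $f$ and $f^{-1}$ at alternating, decreasing scales.
\end{itemize}

Fix $M\ge M_0$, where $M_0$ is a large absolute constant. A quantity is \emph{controlled} if it is at most $(LM)^C$. The set $A$ carries a measure of mass at most one, which is transported along bijections. If a random choice makes each point bad with probability at most $p$, then for some outcome the bad points have mass at most $p$. We then fix this outcome, \emph{discard} the bad points, and keep the same name for the remaining set.

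\subsubsection{Extension of couplings}

A \emph{$\kappa$-block} is a smooth compactly supported diffeomorphism $\phi$ of $\R^d$ whose Jacobians satisfy $\|J_\phi-I\|\le\kappa$ and $\|J_{\phi^{-1}}-I\|\le\kappa$. A diffeomorphism has \emph{cost} at most $B$ if it is $B$-bi-Lipschitz and is a composition of at most $B$ $\frac14$-blocks.

Let $B\ge3$. Two maps $W,W':\Gamma\to\R^d$ on a set $\Gamma\subset\R^d$ are related by a \emph{$B$-move} if $W_k=W'_k$ for some $k\in\{1,2\}$ and
\begin{equation}\label{eq:move}
 |\Delta W|,|\Delta W'|\le B|\Delta u|,\qquad
 \langle\Delta W,\Delta W'\rangle+B|\Delta W_k|^2\ge B^{-1}|\Delta u|^2 .
\end{equation}
The relation is symmetric, and it implies $|\Delta W|\ge|\Delta u|/(2B^3)$. The following facts hold globally and at any given range.
\begin{itemize}
\item[(M1)] If $\zeta,\zeta'$ are $(20B^3)^{-1}$-Lipschitz and $\zeta_k=\zeta_k'$, then a $B$-move $(W,W')$ gives a $2B$-move $(W+\zeta,W'+\zeta')$. This follows by expanding \eqref{eq:move}.
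\item[(M2)] If $W$ is $B$-bi-Lipschitz and $|\Delta W'-\Delta W|\le\frac14|\Delta W|$, then $W$, $(W_1',W_2)$, $W'$ is a chain of two $3B^2$-moves. Indeed,
\begin{equation}\label{eq:quarter}
 |p-w|,|q-w|\le\tfrac14|w|\quad\Longrightarrow\quad\langle p,q\rangle\ge\tfrac13|w|^2.
\end{equation}
\item[(M3)] Precomposing a global $B$-move with a $B$-bi-Lipschitz map gives a global $B^3$-move.
\end{itemize}

\begin{lemma}\label{lem:ext}
Let $\Gamma$ be bounded and open, and let $Z\subset\Gamma$ be compact. Let $\id=W^0,\dots,W^n$, $n\le14$, be a chain of global $B$-moves between smooth maps on $\Gamma$, with $|W^i-\id|\le R$. Then there is a diffeomorphism of cost at most $B^C$ that equals $W^n$ on $Z$. Its factors can be taken to be $\frac1{20}$-blocks supported in $U_{10R}(\Gamma)$.
\end{lemma}
\begin{proof}
Extend each $W^i$ by the identity to $\R^d\setminus U_{8R}(\Gamma)$. By \eqref{eq:quarter} with $w=\Delta u$, the extended maps are still related by global $B$-moves. Consider one move $(W,W')$, say with $k=2$. Put $\gamma=B^{-3}$, and define $v$ on the image of the injective map $W$ by $v\circ W=W_1-\gamma W_1'$. By \eqref{eq:move},
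\begin{align*}
 |\Delta(v\circ W)|^2&\le|\Delta W_1|^2-2\gamma\big(B^{-1}|\Delta u|^2-(B+1)|\Delta W_2|^2\big)+\gamma^2B^2|\Delta u|^2\\
 &\le|\Delta W|^2-B^{-4}|\Delta u|^2\le(1-B^{-6})|\Delta W|^2.
\end{align*}
Extend $v$ to $\R^d$ by Kirszbraun's theorem. It is smooth on the open set $W(\Gamma)$ and outside $\overline{U_{8R}(\Gamma)}$. Take a smooth cutoff $\chi$ supported in these two sets and equal to one on $W(Z)$ and outside $U_{9R}(\Gamma)$. Replace $v$ by $\chi v+(1-\chi)\tilde v$, where $\tilde v$ is a sufficiently fine mollification of $v$. The new $v$ is smooth and $(1-B^{-6}/4)$-Lipschitz.

The map $\ell(z)=(\gamma^{-1}(z_1-v(z)),z_2)$ satisfies $\ell\circ W=W'$ on $Z$, and it is the identity outside $U_{9R}(\Gamma)$. For $t\in[0,1]$, let $\ell_t=(1-t)\id+t\ell$. Its first component is $2B^3$-Lipschitz, and is strongly monotone in $z_1$ with constant at least $B^{-3}/4$. Hence $\ell_t$ is a $B^C$-bi-Lipschitz diffeomorphism. Since $\|J_{\ell_t}-J_{\ell_s}\|\le3B^3|t-s|$, the maps $\ell_{(j+1)/N}\circ\ell_{j/N}^{-1}$ are $\frac1{20}$-blocks for some $N\le B^C$. Composing the maps $\ell$ of the $n$ moves proves the lemma.
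\end{proof}

\subsubsection{Crumpling}

We obtain general position from random Fourier features \cite{RR}. Let $k\le d$ and $d/3\le n\le d$. An \emph{$(a,b)$-perturbation} is the random map $\xi:\R^k\to\R^n$ with coordinates
\[
 \xi(v)_i=bn^{-1/2}\sin\big((Gv)_i/a+\omega_i\big),\qquad i=1,\dots,n.
\]
Here the $\omega_i$ are independent and uniform on $[0,2\pi]$, and $G$ is an independent standard Gaussian matrix conditioned on $\|G\|\le6\sqrt n$. The conditioning event has probability at least $\frac12$, since the unconditioned matrix has $\E\|G\|\le\sqrt n+\sqrt k$ \cite[Theorem 7.3.1]{Vershynin}. Every outcome is smooth, bounded by $b$, and $6b/a$-Lipschitz.

\begin{lemma}\label{lem:random}
Let $X\subset\R^d$ be covered by $N$ sets of diameter at most $s$. Let $W:X\to\R^n$ and $V:X\to\R^k$ be such that $W+\xi\circ V$ is $B$-Lipschitz for every outcome of the $(a,b)$-perturbation $\xi$. Then the probability that some pair in $X$ satisfies
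\[
 |\Delta V|\ge a\quad\text{and}\quad|\Delta(W+\xi\circ V)|\le Bs
\]
is at most $N^2(CBs/b)^{d/12}$.
\end{lemma}
\begin{proof}
Fix $v,v'$ with $|v-v'|\ge a$, and first omit the conditioning. The coordinates of $\xi(v)-\xi(v')$ are independent. In each of them, the phase at $v$ has a density bounded by $C$ modulo $2\pi$, given the phase at $v'$. So the difference of the two sines lies in a given interval $I$ with probability at most $C|I|^{1/2}$.

If $|\xi(v)-\xi(v')-w|\le t$, then at least $n/2$ of these differences lie in prescribed intervals of length $4t/b$. After conditioning, the probability of this event is at most $\min\{1,2^{n+1}(Ct/b)^{n/4}\}\le(Ct/b)^{d/12}$.

For each ordered pair of covering sets, select one pair of points of $X$ in them with $|\Delta V|\ge a$, if there is one. The event in the lemma forces $|\Delta(W+\xi\circ V)|\le3Bs$ for a selected pair. A union bound finishes the proof.
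\end{proof}

The next lemma is a local and approximate form of Kirszbraun's theorem. Its variational formula is in the spirit of the explicit extension of Azagra et al \cite{ALM}. What we need in addition is that the formula is local.

\begin{lemma}\label{lem:local}
Let $Q\subset\R^d$ be finite, and let $g:Q\to\R^d$ satisfy $|g(q)-g(q')|\le1$ whenever $|q-q'|\le10$. Then there is a map $m:U_1(Q)\to\R^d$ that is $1$-Lipschitz at range $1$ and satisfies $|m(u)-g(q)|\le1$ whenever $|u-q|\le1$.
\end{lemma}
\begin{proof}
A \emph{window} for $u\in U_1(Q)$ is a subset of $Q$ of diameter at most $10$ that contains every $q\in Q$ with $|q-u|\le4$. For a probability vector $\lambda$ on a window, let $\bar q$ and $\bar g$ be the means of $q$ and $g(q)$, and set
\begin{align*}
 H_u(\lambda)&=\sum_q\lambda_q\big(|g(q)-\bar g|^2-|q-u|^2\big)-|\bar q-u|^2\\
 &=\sum_q\lambda_q\big(|g(q)|^2-|q|^2\big)-|\bar g|^2-|\bar q|^2+4\langle u,\bar q\rangle-2|u|^2.
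\end{align*}
By the second expression, a maximizer $\lambda$ satisfies
\begin{equation}\label{eq:concave}
 H_u(\lambda)-H_u(\lambda')\ge|\bar g-\bar g'|^2+|\bar q-\bar q'|^2\quad\text{for every }\lambda'.
\end{equation}
So all maximizers have the same mean $\bar g$, which we call $m(u)$.

Take $q_0\in Q$ with $|q_0-u|\le1$. Comparison with the point mass at $q_0$ gives $H_u(\lambda)\ge-2$, and hence $2|\bar q-u|^2\le3$ by Jensen's inequality. By first-order optimality, every $q$ in the support of $\lambda$ maximizes
\[
 |g(q)-\bar g|^2-|q-u|^2-2\langle\bar q-u,q-u\rangle
\]
over the window. Comparing with $q_0$, we find that $t=|q-u|$ satisfies $1-t^2+\frac52t\ge-\frac72$, so $t<4$. Thus $m(u)$ does not depend on the window. Clearly $|m(u)-g(q_0)|\le1$.

If $|u-u'|\le1$, then $\{q\in Q:|q-u|\le5\}$ is a window for both points. Adding \eqref{eq:concave} for their two maximizers gives
\[
 |\bar g-\bar g'|^2\le2\langle u-u',\bar q-\bar q'\rangle-|\bar q-\bar q'|^2\le|u-u'|^2.\qedhere
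\]
\end{proof}

We now carry out step (ii). It is important that the radius $\beta r$ below and the bounds in (b) do not depend on $\theta$.

\begin{lemma}\label{lem:crumple}
Let $\beta=M^{-1000}/20$, $0<\varrho\le M^{-60}$, $0<\theta\le\min(\varrho^5,\beta)$ and $r>0$. After discarding mass at most $3M^{-d}$ from a finite set $A$, there is a smooth diffeomorphism $T$ of $\R^d$ with the following properties, where $\Gamma=T(U_{\beta r}(A))$.
\begin{itemize}
\item[(a)] $T$ is $\theta^{-C}$-bi-Lipschitz. It is joined to $\id$ by four global $\theta^{-C}$-moves on $\R^d$, through smooth maps within $2r$ of $\id$.
\item[(b)] There is a smooth $m:\Gamma\to\R^d$ with $|m-\id|\le r$ that is $\varrho$-Lipschitz at range $\varrho r$.
\item[(c)] Let $W$ be a $B$-Lipschitz map from a subset of $\Gamma$ to $\R^n$, where $B\ge1$ and $d/3\le n\le d$. Let $\xi$ be an $(a,b)$-perturbation with $r/B\le b\le a$. The probability that a given ball of radius $Br$ contains a pair with $|\Delta u|\ge a$ and $|\Delta(W+\xi)|\le\theta r$ is at most $(CB^3\theta^{1/20})^d$.
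\end{itemize}
\end{lemma}
\begin{proof}
By scaling, let $r=1$.

\emph{Contraction towards a skeleton.} Put $w=20\beta$. Choose a smooth $e:\R\to\R$ with $e(t+1)=e(t)+1$, with $e(t)=\theta^2t$ for $|t|\le\frac12-w$, and with $\theta^2\le e'\le1/w$. Use the coordinates $z=\sqrt d\,x+z_0$, with $z_0$ uniform in $[0,1]^d$, and let $E$ apply $e$ to each coordinate of $z$. Then $|E-\id|\le1$.

Discard the points of $A$ that have at least $d/400$ of their $z$-coordinates within $2w$ of $\frac12+\mathbb Z$. This has probability at most $2^d(4w)^{d/400}\le M^{-d}$. Moving $x$ by less than $\beta$ changes fewer than $d/400$ of these coordinates by $w$ or more. Hence $X=E(U_\beta(A))$ lies within $\theta^2$ of the union of the faces of dimension at most $d/200$ of the grid.

The grid cubes have diameter $1$, volume $d^{-d/2}$ and $3^d$ faces each. By comparing volumes, a ball of radius $R\ge1$ meets at most $(CR)^d$ cubes. Covering each face separately, we obtain for $\theta^2\le s\le1$:
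\begin{equation}\label{eq:cover}
 \text{the part of $X$ in a ball of radius $R$ is covered by $(CR)^ds^{-d/200}$ sets of diameter at most $4s$.}
\end{equation}

\emph{Corrugation.} Let
\[
 Z^1(p)=(p_1+\xi^1(p),p_2),\qquad Z^2(p)=(p_1,p_2+\xi^2(p_1)),\qquad Z=Z^2\circ Z^1,
\]
where $\xi^1$ is a $(\varrho^2,\varrho^2/24)$-perturbation and $\xi^2$ is a $(\varrho^4,\frac12)$-perturbation. Then $\xi^1$ is $\frac14$-Lipschitz, $Z$ is $5\varrho^{-4}$-Lipschitz, and $|Z-\id|\le0.6$.

For $x_0\in A$, consider the pairs $p,p'\in X$ within distance $5$ of $x_0$ with $|\Delta p|\ge\varrho^2$. By Lemma \ref{lem:random} and \eqref{eq:cover} with $s=\varrho^4$, they all satisfy $|\Delta Z^1_1|\ge\varrho^4$, except with probability $C^d\varrho^{-d/25+d/6}\le M^{-d}$. Fix $\xi^1$ and discard the exceptional $x_0$. Apply the lemma again, with $V=Z_1^1$ and with $s=\varrho^5$ in \eqref{eq:cover}. It shows that all these pairs satisfy $|\Delta Z_2|>10\varrho$, except with probability $C^d\varrho^{-d/20+d/12}\le M^{-d}$. Fix $\xi^2$ and discard again.

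Pairs with $|\Delta p|\ge3$ have $|\Delta Z|>1$. So for the remaining set $A$,
\begin{equation}\label{eq:crumpled}
 p,p'\in E(U_\beta(A)),\quad|\Delta Z|\le10\varrho\quad\Longrightarrow\quad|\Delta p|\le\varrho^2.
\end{equation}

\emph{Verification.} Put $T=Z\circ E$. The chain in (a) is $\id$, $(E_1,\id_2)$, $E$, $Z^1\circ E$, $T$. For the first two moves, \eqref{eq:move} follows from $e'\ge\theta^2$. For the third it follows from \eqref{eq:quarter}. For the last it follows from
\[
 \langle\Delta p,\Delta Z^2\rangle\ge|\Delta p|^2-3\varrho^{-4}|\Delta p_1||\Delta p_2|\ge\tfrac12|\Delta p|^2-5\varrho^{-8}|\Delta p_1|^2.
\]

For (b), take a finite $\varrho/2$-dense set $Q\subset\Gamma$ and $g=Z^{-1}$. By \eqref{eq:crumpled}, Lemma \ref{lem:local} applies with unit length $\varrho$ in the domain and $\varrho^2$ in the range. It gives a map on $U_{\varrho/2}(\Gamma)$ that is $\varrho$-Lipschitz at range $\varrho$ and within $0.7$ of $\id$. Let $m$ be a fine mollification of it.

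Finally, by \eqref{eq:cover} with $s=\theta^2$, the part of $\Gamma$ in a ball of radius $B$ is covered by $(CB)^d\theta^{-d/100}$ sets of diameter at most $20\varrho^{-4}\theta^2\le\theta$. Lemma \ref{lem:random} bounds the probability in (c) by $(CB)^{2d}\theta^{-d/50}(CB^2\theta)^{d/12}\le(CB^3\theta^{1/20})^d$.
\end{proof}

\subsubsection{Local models}

Let $D\ge\max(10^4L,1/\beta)$. A \emph{model} for $f:A\to\R^d$ at scale $r$ is a map $P=N\circ T$ on $U=U_{r/D}(A)$ such that:
\begin{itemize}
\item[(P1)] $T$ is a smooth $D$-bi-Lipschitz diffeomorphism of $\R^d$, joined to $\id$ by four global $D$-moves through smooth maps within $2r$ of $\id$;
\item[(P2)] $N$ is smooth and $D$-bi-Lipschitz on $T(U)$, and $N-\id$ is $\frac1{20}$-Lipschitz at range $r/D$;
\item[(P3)] $|P(x)-f(x_0)|\le10Lr$ whenever $x_0\in A$ and $|x-x_0|<r/D$.
\end{itemize}
A model remains a model when points are discarded.

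\begin{lemma}\label{lem:model}
There is an absolute constant $C_1$ such that the following holds with $D=(LM)^{C_1}$. For any $r>0$, an $L$-bi-Lipschitz map $f$ on a finite set $A$ has a model at scale $r$, after discarding mass at most $4M^{-d}$.
\end{lemma}
\begin{proof}
Let $r=1$. By Kirszbraun's theorem and mollification, there is a smooth $L$-Lipschitz map $\tilde f$ on $\R^d$ with $|\tilde f-f|\le1$ on $A$. Apply Lemma \ref{lem:crumple} with $\varrho=(LM)^{-60}$ and with $\theta$ chosen below. On $\Gamma$, set
\[
 N=\id+(\tilde f-\id)\circ m+\xi,
\]
where $\xi$ is a $(\varrho,\varrho/240)$-perturbation. Then $N-\id$ is $\frac1{20}$-Lipschitz at range $\varrho$.

If $u=T(x)$ and $|x-x_0|<\beta$, then $|u-x_0|\le3$ and $|m(u)-x_0|\le4$. So $|N(u)-f(x_0)|\le4L+3$, which gives (P3). It also gives
\[
 L^{-1}(|\Delta u|-6)-20L\le|\Delta N|\le L|\Delta u|+26L,
\]
and the same holds for $N-\xi$. Thus $N$ and $N-\xi$ are globally $27L/\varrho$-Lipschitz, and $|\Delta N|\ge|\Delta u|/(2L)$ when $|\Delta u|\ge52L^2$.

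These bounds do not involve $\theta$. We can therefore choose $\theta$, with $1/\theta$ controlled, so that the probability in Lemma \ref{lem:crumple}(c), for $W=N-\xi$ and $B=240L^2/\varrho$, is at most $M^{-d}$. Discard the $x_0\in A$ for which the ball centered at $x_0$ contains a bad pair. Then $|\Delta N|\ge\theta$ whenever $\varrho\le|\Delta u|\le52L^2$. Hence $N$ has a controlled bi-Lipschitz constant, and (P1) and (P2) hold for a large absolute $C_1$.
\end{proof}

From now on $D$ has this value. A model for $f$ may move points very far compared with its scale, so Lemma \ref{lem:crumple}(c) gives no useful way to extend it. However, its composition with a finer model for $f^{-1}$ moves points only a short distance. The next lemma extends this composition, up to a small correction $\alpha$.

\begin{lemma}\label{lem:trans}
Let $P=N\circ T$ be a model for $f$ on $A$ at scale $r$, and let $P'=N'\circ T'$ be a model for $f^{-1}$ on $f(A)$ at scale $r'=r/D^8$. After discarding mass at most $13M^{-d}$ from $A$, there are diffeomorphisms $\alpha,\psi$ of controlled cost such that
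\[
 \supp\alpha\subset U_{11Lr'}(A),\qquad\supp\psi\subset U_{140Lr}(f(A)),\qquad
 \psi=P\circ\alpha\circ P'\ \text{ on }U_{r'/D^6}(f(A)).
\]
\end{lemma}
\begin{proof}
Let $Y=T'(f(A))$ and $O=T'(U_{r'/D}(f(A)))$, so that $O\supset U_{r'/D^2}(Y)$. By (P3), $N'(O)\subset U_{11Lr'}(A)\subset U_{r/D}(A)$. Hence $W=N\circ T\circ N'$ is defined on $O$. It is $D^3$-bi-Lipschitz, and $|W-\id|\le11Lr$ by (P1) and (P3).

\emph{Step 1: a chain of local moves.} On $O$, join $\id$ to $N'$ by (M2), then $N'$ to $T\circ N'$ by (P1) and (M3), and then $T\circ N'$ to $W$ by (M2). This gives smooth maps $\id=V^0,\dots,V^8=W$, related by $3D^4$-moves at range $r'/D$. Each of them is globally $2D^3$-Lipschitz.

\emph{Step 2: bounding the displacements.} Apply Lemma \ref{lem:crumple} to $Y$ at scale $h=r'/D^3$, with $\varrho=D^{-20}$ and $\theta=D^{-2500}$. Call the resulting maps $T''$ and $m$, and let $\Gamma=T''(U_{h/D}(Y))$. Both $\Gamma$ and $m(\Gamma)$ lie in $U_{4h}(Y)\subset O$. On $\Gamma$, define
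\[
 W^i=V^i+(\id-V^i)\circ m,\qquad0\le i\le8.
\]
Then $W^0=\id$ and $|W^i-\id|\le3D^3h=3r'$. The added terms are $3D^{-17}$-Lipschitz at range $a=\varrho h$, and consecutive ones agree in the component that the move fixes. By (M1), the $W^i$ are related by $6D^4$-moves at range $a$.

By (M2), two more moves lead from $W^8$ to $W^{10}=W$. We now have ten $3D^6$-moves at range $a$, through maps within $12Lr$ of $\id$. Since $r/a=D^{31}$, these maps are globally $D^{33}$-Lipschitz.

\emph{Step 3: making the moves global.} Let $\xi=(\xi_1,\xi_2)$, where both components are $(a,aD^{-20})$-perturbations on $\R^d$. For each of the ten moves, apply Lemma \ref{lem:crumple}(c) with $B=D^{40}$ to the fixed component $W_k^i$ and to $\xi_k$, in balls centered at the points of $Y$. Each probability is at most $(CD^{-5})^d\le M^{-d}$. Discard the bad points, shrinking $A$, $Y$, $O$ and $\Gamma$ accordingly. Then for each move,
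\begin{equation}\label{eq:reader}
 |\Delta(W^i+\xi)_k|\ge\theta h\ge\theta D^{-12}|\Delta u|\qquad\text{if }a\le|\Delta u|\le104Lr.
\end{equation}

The maps $W^i+\xi$ are now related by \emph{global} moves with a controlled constant. To verify \eqref{eq:move}, use (M1) when $|\Delta u|\le a$, and use \eqref{eq:reader} with the Lipschitz bound when $a\le|\Delta u|\le104Lr$. For larger distances use \eqref{eq:quarter}, since all the maps are within $13Lr$ of $\id$.

By (M2), two global moves join $\id$ to $\id+\xi$. Two more join $W+\xi$ to $W$, because $W$ is globally $D^3$-bi-Lipschitz. Lemma \ref{lem:ext} gives a diffeomorphism $\psi_0$ of controlled cost, supported in $U_{130Lr}(\Gamma)$, with $\psi_0=W$ on $T''(U_{h/D^2}(Y))$.

\emph{Step 4: conclusion.} Apply Lemma \ref{lem:ext} to the chain for $T''$ on $U_h(Y)$ and to the chain for $T'$ on $U_{r'}(f(A))$. This gives $\tau$ and $\tau'$ of controlled cost, with
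\[
 \tau=T''\text{ on }U_{h/D}(Y),\quad\supp\tau\subset U_{21h}(Y)\subset O,
\]
\[
 \tau'=T'\text{ on }U_{r'/D}(f(A)),\quad\supp\tau'\subset U_{21r'}(f(A)).
\]
Set $\psi=\psi_0\circ\tau\circ\tau'$. Let $\alpha=N'\circ\tau\circ(N')^{-1}$ on the open set $N'(O)$, and $\alpha=\id$ elsewhere. Since $\|J_{N'}-I\|\le\frac1{20}$, conjugation by $N'$ turns the $\frac1{20}$-blocks of $\tau$ into $\frac14$-blocks, and changes the Jacobian bounds of $\tau$ by a factor less than $2$. So $\alpha$ and $\psi$ have controlled cost and the stated supports. Finally, $T'$ maps $U_{r'/D^6}(f(A))$ into $U_{h/D^2}(Y)$, and on the former set
\[
 \psi=W\circ\tau\circ T'=P\circ N'\circ\tau\circ T'=P\circ\alpha\circ P'.\qedhere
\]
\end{proof}

\subsubsection{The INN}

We can now prove the main result. Each correction restores a model exactly near the surviving points, and this prevents the distortion from accumulating over the scales.

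\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $d\ge2$, let $A\subset\R^d$ be a Borel set of diameter at most $R>0$, and let $\mu$ be a Borel probability measure on $A$. Let $F:A\to\R^d$ be $L$-bi-Lipschitz. For $\epsilon,\delta\in(0,\frac12]$, put
\[
 B=\Big(2L\big(\delta^{-1}\log_2\tfrac1\epsilon\big)^{1/d}\Big)^C.
\]
Then there is an INN $\Fn$ with at most $B\log_2\frac1\epsilon$ layers that is $B$-bi-Lipschitz on $\R^d$ and satisfies
\[
 \mu\big\{x:\ |\Fn(x)-F(x)|\le\epsilon R\ \text{ and }\ |\Fn^{-1}(F(x))-x|\le\epsilon R\big\}\ge1-\delta.
\]
Moreover,
\begin{equation}\label{eq:transl}
 |\Fn(x)-(x-x_0+F(x_0))|\le CLR\qquad\text{for all }x\in\R^d,\ x_0\in A.
\end{equation}
\end{theorem}
\begin{proof}
Translations take two layers each, so we may assume that $0\in A$ and $F(0)=0$. First let $A$ be finite. Put $r_j=D^{-8j}R$, and let $f_j=F$ for even $j$ and $f_j=F^{-1}$ for odd $j$. We construct sets $A_0=A$ and $A_{j+1}\subset f_j(A_j)$, models $P_j$ for $f_j$ on $A_j$ at scale $r_j$, and diffeomorphisms $\Psi_j$ of $\R^d$, such that
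\begin{equation}\label{eq:induct}
 \Psi_j=P_j\quad\text{on }U_{r_j/D^6}(A_j).
\end{equation}

The identity is a model at scale $r_0$, so we start with $\Psi_0=P_0=\id$. Given stage $j$, Lemma \ref{lem:model} provides $P_{j+1}$, and Lemma \ref{lem:trans} then provides $\alpha_j$ and $\psi_j$. Let $A_{j+1}$ be what remains of $f_j(A_j)$, and set
\begin{equation}\label{eq:recursion}
 \Psi_{j+1}=\alpha_j^{-1}\circ\Psi_j^{-1}\circ\psi_j.
\end{equation}
The map $\alpha_j\circ P_{j+1}$ takes values in $U_{11Lr_{j+1}}(A_j)$, where \eqref{eq:induct} applies. So Lemma \ref{lem:trans} gives \eqref{eq:induct} for $j+1$. The mass lost in this stage is at most $17M^{-d}$.

To bound the distortion, consider
\[
 \phi_j=\Psi_j\circ\Psi_{j+1}=(\Psi_j\circ\alpha_j^{-1}\circ\Psi_j^{-1})\circ\psi_j.
\]
Near $\supp\alpha_j$, the map $\Psi_j$ equals the $D^2$-bi-Lipschitz map $P_j$. Hence $\phi_j$ is $B_1$-bi-Lipschitz, with $B_1$ controlled and independent of $j$. By (P3), it is supported in $U_{140Lr_j}(A_{j+1})$. For $j\ge1$ this set lies in $U_{r_{j-1}/D^6}(A_{j-1})$, where $\Psi_{j-1}=P_{j-1}$.

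Now $\Psi_{j+1}=\Psi_j^{-1}\circ\phi_j=\phi_{j-1}^{-1}\circ\Psi_{j-1}\circ\phi_j$, and $\phi_j$ preserves its support. Therefore
\[
 \Psi_{j+1}=\begin{cases}\phi_{j-1}^{-1}\circ P_{j-1}\circ\phi_j&\text{near }\supp\phi_j,\\ \Psi_j^{-1}&\text{outside }\supp\phi_j.\end{cases}
\]
Since $\Psi_1=\phi_0$, induction shows that all singular values of all the Jacobians $J_{\Psi_j}$ lie in $[B_0^{-1},B_0]$, with $B_0=B_1^2D^2$. So every $\Psi_j$ is $B_0$-bi-Lipschitz.

Choose an even $K\le C\log_2\frac1\epsilon$ with $10Lr_K\le\epsilon R/(8B_0)$, and let $\Phi=\Psi_K$. By \eqref{eq:induct} and (P3), $|\Phi-F|\le\epsilon R/(8B_0)$ on $A_K$. With $M=M_0(\delta^{-1}\log_2\frac1\epsilon)^{1/d}$, the total mass lost is at most $17KM^{-d}\le\delta$. By \eqref{eq:recursion}, $\Phi$ is a composition of at most $(LM)^CK$ $\frac14$-blocks. It is the identity outside the ball of radius $141LR$ about the origin.

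For general $A$, apply this construction to a finite subset containing $0$, with the push-forward of $\mu$ under a Borel nearest-point map. Since $B_0$ does not depend on the subset, a sufficiently dense subset gives $|\Phi-F|\le\epsilon R/(4B_0)$ outside a set of measure at most $\delta$.

It remains to pass to a network. A $\frac14$-block $\id+v$ is the composition of $\ell=\id+(v_1,0)$ and $\id+(0,v_2\circ\ell^{-1})$. The two displacements are smooth, compactly supported and $\frac13$-Lipschitz. Their piecewise linear interpolants on regular simplicial grids converge to them in $W^{1,\infty}(\R^d)$, and these interpolants are ReLU networks \cite[Theorem 2.1]{Arora}. The smooth factors have uniformly continuous Jacobians, so by the chain rule the difference between the resulting INN and $\Phi$ also tends to zero in $W^{1,\infty}(\R^d)$.

For a fine enough grid, this INN $\Fn$ is $2B_0$-bi-Lipschitz and $|\Fn-\Phi|\le\epsilon R/(4B_0)$. The assertions follow, since $|\Fn^{-1}(F(x))-x|\le2B_0|F(x)-\Fn(x)|$.
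\end{proof}

\begin{remark}\rm
One may take $\delta=2^{-d}$ and $\epsilon=2^{-2^d}$ and still have $B\le(8L)^C$. No regularity of $A$ or $\mu$ is assumed, and $F$ need not preserve orientation or extend to a homeomorphism.
\end{remark}

\subsection{Error estimation}

We next bound the mean squared errors. The measures for the two directions need not be related.

\begin{theorem}\label{thm:L2}
Let $A$, $R$, $F$ and $\mu$ be as in Theorem \ref{thm:main}, let $\nu$ be a Borel probability measure on $F(A)$, and let $\epsilon\in(0,\frac12]$. Put $B=(2L\epsilon^{-1/d})^C$. Then there is a $B$-bi-Lipschitz INN $\Fn$ on $\R^d$, with at most $B\log_2\frac1\epsilon$ layers, that satisfies \eqref{eq:transl} and
\[
 \|\Fn-F\|_{\mathcal L^2(\mu)}\le\epsilon R,\qquad\|\Fn^{-1}-F^{-1}\|_{\mathcal L^2(\nu)}\le\epsilon R.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:transl}, both pointwise errors in Theorem \ref{thm:main} are at most $C_2LR$ everywhere on $A$, for an absolute $C_2\ge1$. Apply that theorem to the measure $\frac12(\mu+F^{-1}_\sharp\nu)$, with accuracy $\epsilon/2$ and $\delta=(\epsilon/(2C_2L))^2$. Each squared error is at most $(\epsilon R/2)^2+2\delta(C_2LR)^2\le\epsilon^2R^2$.
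\end{proof}

The order of the exponent cannot be improved by any choice of architecture.

\begin{theorem}\label{thm:lower}
For every $d\ge2$ there are a set $A\subset\R^d$ of diameter $6$, a probability measure $\mu$ on $A$ and a $3$-bi-Lipschitz map $F:A\to\R^d$ with the following property. Every $B$-bi-Lipschitz homeomorphism $\Phi$ of $\R^d$ with $\|\Phi-F\|_{\mathcal L^2(\mu)}\le\epsilon$ has $B\ge\epsilon^{-2/d}/24$.
\end{theorem}
\begin{proof}
Let $A$ consist of two closed unit balls whose centers are at distance $4$, and let $\mu$ be uniform. Let $F$ be the identity on one ball, and on the other a reflection in a hyperplane through its center. On one of the balls, say $S$, the maps $\Phi$ and $F$ have opposite orientations. Homotopy invariance of the degree at the center of $S$ gives $x^*\in\partial S$ with $|\Phi(x^*)-F(x^*)|\ge1$.

Since $\Phi-F$ is $2B$-Lipschitz on $S$, we have $|\Phi-F|\ge\frac12$ on $x^*+(8B)^{-1}(S-x^*)$. This set has measure $\frac12(8B)^{-d}$. Hence $\epsilon^2\ge\frac18(8B)^{-d}$, which gives the claim.
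\end{proof}

\begin{remark}\rm
In \cite{JZZ}, $A=[0,1]^d$ and both errors use Lebesgue measure. This changes the errors in Theorem \ref{thm:L2} by factors of at most $\sqrt d\,L^{d/2}$, whose $d$th root is at most $2\sqrt L$. So the bound \eqref{eq:main} holds in those norms too.
\end{remark}

\begin{remark}\rm
Our results bound the conditioning and the number of layers, but not the size of the ReLU network inside a layer. The layers are monotone couplings, inverted by fixed-point iteration, and we do not prove the same bounds for affine couplings. The constant $C$ given by the proof is very large.
\end{remark}

\section{INN operator approximation}\label{sec:op}

Let $\mathcal X$ and $\mathcal Y$ be separable Hilbert spaces, and let $\mu$ be a probability measure on a Borel set $\mathcal D\subset\mathcal X$. Let $F^\dag:\mathcal D\to\mathcal Y$ be $L$-bi-Lipschitz. We write $x\sim\mu$ and $y=F^\dag(x)$, and assume that $\sigma=(\E\|x\|^4)^{1/4}$ is finite and positive.

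\subsection{Principal component analysis}

Let $\GX:\mathcal X\to\R^d$ and $\GY:\mathcal Y\to\R^d$ be the coordinate maps of two orthonormal systems, for instance the first $d$ exact or empirical principal components. The decoders are their adjoints. The truncation error $\tau_d$ is defined by
\[
 \tau_d^2=\E\|x-\GX^*\GX x\|^2+\E\|y-\GY^*\GY y\|^2.
\]
For exact PCA it equals $\sum_{j>d}(\lambda_j^{\mathcal X}+\lambda_j^{\mathcal Y})$, where the $\lambda_j$ are the eigenvalues of the non-centered covariance operators \cite{BHKS}. Whatever maps are placed between the encoders and the decoders, the mean squared forward and inverse errors add up to at least $\tau_d^2$.

\subsection{Error analysis}

\begin{theorem}\label{thm:op}
Let $d\ge2$, $\epsilon\in(0,\frac12]$ and $B=(2L\epsilon^{-1/d})^C$. There is a $B$-bi-Lipschitz INN $\Fn$ on $\R^d$, with at most $B\log_2\frac1\epsilon$ layers, such that
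\begin{align*}
 \big(\E\|\GY^*\circ\Fn\circ\GX(x)-y\|^2\big)^{1/2}&\le B\tau_d+\epsilon\sigma,\\
 \big(\E\|\GX^*\circ\Fn^{-1}\circ\GY(y)-x\|^2\big)^{1/2}&\le B\tau_d+\epsilon\sigma.
\end{align*}
\end{theorem}
\begin{proof}
Let $t=\epsilon/(C_3L)$ with a large absolute $C_3$, and let $R=\sigma/t$. By Markov's inequality and inner regularity, there is a compact set $Z\subset\mathcal D$ in the ball of radius $R$ with $\mu(Z)\ge1-2t^4$. For $\kappa>0$, put
\[
 e(x)=\|x-\GX^*\GX x\|+\|y-\GY^*\GY y\|,\qquad\rho(x)=8Le(x)+\kappa.
\]
Choose $x^1,x^2,\dots$ successively, with $x^j$ minimizing $\rho$ on the compact set
\[
 \{x\in Z:\ \|x-x^i\|\ge\rho(x)\text{ for all }i<j\}.
\]
The points are $\kappa$-separated, so the process stops. Each $x\in Z$ then has a first index $i(x)$ with $\|x-x^{i(x)}\|<\rho(x)$.

The values $\rho(x^j)$ are nondecreasing, so $e(x^i)+e(x^j)\le\|x^i-x^j\|/(4L)$ for $i\ne j$. With $y^i=F^\dag(x^i)$, it follows that
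\[
 \tfrac34\le\frac{|\GX(x^i-x^j)|}{\|x^i-x^j\|}\le1,\qquad\tfrac3{4L}\le\frac{|\GY(y^i-y^j)|}{\|x^i-x^j\|}\le L.
\]
Thus $\GX x^i\mapsto\GY y^i$ is a $2L$-bi-Lipschitz map on a set of diameter at most $2R$. Apply Theorem \ref{thm:L2} to it with accuracy $t^2$, taking both measures from the law of $i(x)$ given $x\in Z$. The resulting INN has bi-Lipschitz constant at most $B_0=(4Lt^{-2/d})^C$, which does not depend on $\kappa$.

Let $\eta(x)$ be either of the latent errors $|\Fn(\GX x)-\GY y|$ and $|\Fn^{-1}(\GY y)-\GX x|$. It is $2LB_0$-Lipschitz in $x$. Comparing $x$ with $x^{i(x)}$ and using $\|e\|_{\mathcal L^2(\mu)}\le2\tau_d$, we get
\[
 \|\eta\mathbf 1_Z\|_{\mathcal L^2(\mu)}\le2t^2R+2LB_0(16L\tau_d+\kappa).
\]
Outside $Z$, \eqref{eq:transl} gives $\eta(x)\le CL(R+\|x\|)$. By H\"older's inequality,
\[
 \|\eta\mathbf 1_{\mathcal D\setminus Z}\|_{\mathcal L^2(\mu)}\le CL(t^2R+t\sigma)\le CLt\sigma.
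\]
Each full error is at most $\|\eta\|_{\mathcal L^2(\mu)}+\tau_d$. Taking $C_3$ large and then $\kappa$ small completes the proof.
\end{proof}

\begin{remark}\rm
Fix $\gamma\ge1$ and take $\epsilon=e^{-\gamma d}$. Then the INNs and their inverses are Lipschitz uniformly in $d$. Whenever $\tau_d\ge e^{-\gamma d}\sigma$, both errors are at most a constant times the unavoidable error $\tau_d$, and the constant depends only on $L$ and $\gamma$. Padding \cite{MMMR} reserves half of the latent coordinates and gives $\tau_{\lfloor d/2\rfloor}$ in place of $\tau_d$. This loses only a constant factor for algebraically decaying spectra, but it halves the rate for exponentially decaying ones.
\end{remark}

\end{document}
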